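# MINIMIZATION OF CONVEX COMPOSITIONS VIA ADAPTIVE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

This paper considers functions built from affine functions by monotone composition of real-valued convex terms, each with at most $q$ arguments, nested to depth $D$. No smoothness or Lipschitz bound is assumed for the terms. Each term is replaced by an augmented Lagrangian approximation that is adjusted along the trajectory; this requires the exact solution of convex problems in $q$ variables. Let $V$ be a known bound on the oscillation of the objective over the Euclidean ball of radius two. We minimize over a closed convex subset of the unit ball to accuracy $\varepsilon$ with $\tilde O(qD^2+\sqrt q\,DV/\varepsilon)$ projections and passes through the composition, independently of the dimension and the number of terms. Black-box methods need order $(V/\varepsilon)^2$ evaluations in high dimension. Our dependence on $V/\varepsilon$ is optimal, up to logarithms, among deterministic methods that use the linear data through matrix-vector products. We also obtain bounds for every $\ell_p$ ball with $p\ge2$, including the cube.

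## 1. Introduction

Bertsekas [4] proposed to minimize a nondifferentiable function by replacing each kink $\gamma(t)=\max\{0,t\}$ in its formula with a smooth function depending on a multiplier and a penalty parameter. He allowed the kinks to be nested arbitrarily, and left open the rate of convergence in that generality. For convex problems one can say precisely what such a method has to beat. A method that sees only values and subgradients of the objective needs order $\varepsilon^{-2}$ evaluations on a Euclidean ball of high dimension [17]. Nesterov [18] obtained $O(1/\varepsilon)$ by smoothing functions with a suitable max-representation. There are now general smoothing frameworks [3], primal-dual methods with the same rate [6], and smoothings of nested maxima [7, 11, 15]. The constants in these bounds are norms and diameters attached to the representation, and may grow polynomially with its size. The purpose of this paper is to show that, for convex compositions of bounded depth whose terms have few arguments, the rate $1/\varepsilon$ holds with the constant of the black-box theory, up to logarithms.

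The problem is

$$\text{minimize } f(x)\quad\text{subject to } x\in Q, \tag{1}$$

where $Q\subset\mathbf R^n$ is a nonempty closed convex subset of the unit ball of $\|\cdot\|_p$, $2\le p\le\infty$. The objective $f=f_m$ is given by

$$f_i(x)=\psi_i\Big(A_ix+\sum_{j<i}f_j(x)\,a_{ij}\Big),\qquad i=1,\dots,m. \tag{2}$$

Here $A_i$ is a $q\times n$ matrix and $a_{ij}\in\mathbf R^q$. Each *term* $\psi_i:\mathbf R^q\to\mathbf R$ is convex, and is nondecreasing in each of the directions $a_{ij}$. We call (2) a *convex composition*. A *chain* is a sequence $i_1>i_2>\cdots$ with $a_{i_1i_2},a_{i_2i_3},\dots$ nonzero. The *depth* $D$ is the largest number of indices in a chain. The *size* $s$ is $n+m$ plus the number of nonzero entries of the $A_i$ and $a_{ij}$.

This is the composition rule of disciplined convex programming [9], restricted to real-valued terms. It covers input convex neural networks [2] and both unconstrained test problems of [4]. Sums of any length are allowed within an argument. Maxima, $\ell_r$ norms and log-sum-exp functions of many arguments split into terms with $q=2$, at logarithmic depth.

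Our only quantitative assumption is that we know a number $V>0$ with

$$f(x)-f(x')\le V\qquad\text{whenever }\|x\|_p,\|x'\|_p\le2. \tag{3}$$

If $f$ is $L$-Lipschitz on that ball, $V=4L$ will do. No bound is assumed on the matrices, the terms or the intermediate functions $f_i$.

We approximate a term $\psi$, with conjugate $\psi^*$, by

$$\tilde\psi(t)=\max_y\{\langle y,t\rangle-\psi^*(y)-e(y)\}, \tag{4}$$

where $e$ is a nonnegative convex quadratic function. For $\psi=\gamma$ and $e(y)=(y-\bar y)^2/2c$, this is the two-parameter approximation of [4], and the maximizer is the updated multiplier proposed there. The corresponding construction for general convex terms is in [5]. We call (4) a *local problem*. We assume that local problems, which have $q$ variables, are solved exactly. For kinks and maxima of two arguments this takes a few arithmetic operations.

Our main result, Proposition 4.1, gives accuracy $\varepsilon\le V$ in

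$$\tilde O\Big(\tau^2qD^2+\big(\tau\sqrt q\,D\,V/\varepsilon\big)^{2p/(p+2)}\Big),\qquad \tau=\min\{\sqrt{p-1},\,3\sqrt{1+\ln n}\}, \tag{5}$$

iterations. The symbol $\tilde O$ hides powers of the logarithm of the displayed quantity, and the exponent is $2$ for $p=\infty$. An iteration takes three passes through (2), four local problems per term, and one Bregman projection on $Q$. For $p=\infty$ a linear minimization over $Q$ replaces the projection.

For bounded $q$ and $D$, the error after $k$ iterations is thus $Vk^{-1/2-1/p}$ up to logarithms, against the optimal black-box error $Vk^{-1/p}$ in high dimension [17]. On the cube, where black-box methods need order $n$ evaluations for a small constant relative accuracy, (5) depends on $n$ only through logarithms. To our knowledge no bound of this kind was available for (2). Better bounds are known for the special case of one maximum of affine functions [12, 21].

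One cannot obtain (5) in the usual way, by choosing a good approximation of each kink in advance and bounding the smoothness of the result. Proposition 5.2 shows that every such choice may lose a factor of order $\sqrt n$ in smoothness. Instead, we lower each approximate term after every step, by just enough to make its linearization exact at the new point. The optimization method then proceeds as if there were no linearization error, and the work lies in bounding the total amount lowered.

Several ingredients are borrowed. Weighting local errors by the multipliers of a comparison point is the decomposition behind counterfactual regret minimization [22]; see [13] for its relation to local regularization. The quadratic corrections and their determinant estimate come from online Newton methods [10, 23]. Lemma 3.5 is a finite form of the Nikishin–Maurey factorization argument [14, 20]. The outer iteration is a standard accelerated scheme, as in [18]. What is new is the procedure that combines them, and the estimate of its error by $V$ alone.

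Section 2 describes the procedure and Section 3 estimates its error. Section 4 derives the rate of convergence. Section 5 gives two lower bounds.

## 2. The approximation procedure

For $y\in\operatorname{dom}\psi_i^*$ write

$$\ell_i(y,t)=\langle y,t\rangle-\psi_i^*(y).$$

Then $\ell_i(y,t)\le\psi_i(t)$, with equality for $y\in\partial\psi_i(t)$. Since $\ell_i(y,t-\alpha a_{ij})\le\psi_i(t)$ for all $\alpha\ge0$, we have

$$\langle y,a_{ij}\rangle\ge0. \tag{6}$$

Because $\psi_i$ is real-valued, the upper level sets of $\ell_i(\cdot,t)$ are compact, so the maximum in (4) is attained.

Each term carries a quadratic $e_i$, a *tolerance* $\rho_i$ and a *deficit* $d_i$, all initially zero. Let $\tilde\psi_i$ be given by (4) with $e=e_i$, and let $\tilde f_i$ be given by (2) with every term so replaced. By (6), $\tilde f_i$ is convex and $\tilde f_i\le f_i$.

Fix an integer $T\ge1$ and put $\kappa=2q\ln(1+T)$. The procedure receives points $x_0,z_1,x_1,\dots,z_T,x_T$ in this order. Each point may depend on all earlier output. Iteration $k$ has two steps.

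**Step 1 (evaluation at $z_k$).** For $i=1,\dots,m$ compute

$$t_i=A_iz_k+\sum_{j<i}\tilde f_j(z_k)a_{ij}.$$

If $\psi_i(t_i)-\tilde\psi_i(t_i)>\rho_i$, *reset* the term: replace $e_i$ by the constant $d_i$ and double $\rho_i$. In either case, let $y_i$ be a maximizer in the resulting local problem at $t_i$, and define the affine function

$$\lambda_i^k(x)=\ell_i\Big(y_i,\;A_ix+\sum_{j<i}\lambda_j^k(x)a_{ij}\Big)-e_i(y_i). \tag{7}$$

Output $g_k=\nabla\lambda_m^k$, which is computed by one backward pass.

**Step 2 (correction at $x_k$).** For $i=1,\dots,m$ compute

$$t_i^+=A_ix_k+\sum_{j<i}\lambda_j^k(x_k)a_{ij},\qquad \Delta_i^k=t_i^+-t_i,\qquad d_i=\psi_i(t_i^+)-\lambda_i^k(x_k).$$

If $d_i\ge\rho_i$, *reset* the term: replace $e_i$ by the constant $d_i$ and set $\rho_i=2d_i$. Otherwise replace $e_i(y)$ by

$$e_i(y)+\frac{\kappa}{\rho_i}\langle y-y_i,\Delta_i^k\rangle^2+\delta_i^k, \tag{8}$$

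where the constant $\delta_i^k$ is chosen so that $\tilde\psi_i(t_i^+)=\lambda_i^k(x_k)$.

We have $d_i\ge0$ by (7). Taking $y=y_i$ in the local problem shows that $\delta_i^k\ge0$. Hence $e_i$ stays nonnegative. For a kink, (8) decreases the penalty parameter $c$ and moves $\bar y$ toward the multiplier given by the iteration of [4]. Apart from the local problems, an iteration takes $O(s+mq^2)$ operations.

**Lemma 2.1.**

(a) *After Step 1, $\lambda_i^k\le\tilde f_i$, with equality at $z_k$.*

(b) *After Step 2, $\tilde f_i(x_k)=\lambda_i^k(x_k)$. The next Step 1 does not change these values.*

(c) *After either step, $\psi_i-\tilde\psi_i\le\rho_i$ at the argument just processed. The tolerances never decrease, and just after a reset $e_i$ is a constant not exceeding $\rho_i/2$.*

**Proof.** Part (a) follows from (6) and (7) by induction on $i$. Both branches of Step 2 give $\tilde\psi_i(t_i^+)=\psi_i(t_i^+)-d_i=\lambda_i^k(x_k)$, and a reset in the next Step 1 preserves this equation. Induction on $i$ gives (b). Both branches also leave $d_i\le\rho_i$, and (c) follows from the reset rules. $\square$

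Put $\hat f_0=f(x_0)$ and $\hat f_k=\lambda_m^k(x_k)$. The lemma yields

$$\lambda_m^k\le f,\qquad \lambda_m^k(x_{k-1})\le\hat f_{k-1}. \tag{9}$$

## 3. An estimate of the approximation error

In this section $\|\cdot\|$ is any norm, and $\tau$ is a constant such that, for all vectors $h_k$ and independent uniform signs,

$$\mathbf E\Big\|\sum_k\pm h_k\Big\|\le\tau\Big(\sum_k\|h_k\|^2\Big)^{1/2}. \tag{10}$$

The value in (5) is admissible for $\|\cdot\|_p$. Indeed, Khintchine's inequality gives $\sqrt{p-1}$, and for $p\ge r=2+\ln n$ one has $\|\cdot\|_p\le\|\cdot\|_r\le3\|\cdot\|_p$. Define

$$K=16000\,\tau\sqrt q\,D\ln(1+T),\qquad h_k=x_k-z_k,\qquad S=\Big(\sum_{k=1}^T\|h_k\|^2\Big)^{1/2}. \tag{11}$$

**Proposition 3.1.** *Suppose that the polygonal path $x_0,z_1,x_1,\dots,x_T$ has length at most $1/4$, that the oscillation of $f$ on the unit ball about $x_0$ is at most $V$, and that $KS\le1$. Then*

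$$0\le f(x_T)-\hat f_T\le KVS.$$

The linearization errors of a nondifferentiable function ordinarily add up to order $V\sum\|h_k\|$. The proposition replaces this sum by the root of the sum of squares.

We use the following notation in its proof. Translate so that $x_0=0$, and list the points of the path as $u_0,\dots,u_{2T}$. Let $t_i^l$ be the argument of the $i$th term at $u_l$, and let $\phi_i^l=\tilde f_i(u_l)$, both taken just after $u_l$ has been processed. From now on $\rho_i$ denotes the final tolerance. By Lemma 2.1,

$$t_i^l=A_iu_l+\sum_{j<i}\phi_j^la_{ij},\qquad \psi_i(t_i^l)-\rho_i\le\phi_i^l\le\psi_i(t_i^l). \tag{12}$$

Introduce the compact set

$$Y_i=\{y:\ \ell_i(y,t_i^l)\ge\phi_i^l\ \text{ for some } l\}.$$

It contains the subgradients of $\psi_i$ at each $t_i^l$. Since $e_i\ge0$, it also contains the maximizers of the local problem that defines $\phi_i^l$. Put

$$\sigma_i=\Big(\sum_{k=1}^T\max_{y,y'\in Y_i}\langle y-y',\Delta_i^k\rangle^2\Big)^{1/2}.$$

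We first analyze a single term.

**Lemma 3.2.** *For every $i$, $\rho_i\le18\sqrt\kappa\,\sigma_i$.*

**Proof.** We omit the index $i$. In Step 2, choosing $y'\in\partial\psi(t^+)$ gives

$$d\le\psi(t)-\tilde\psi(t)+\langle y'-y,\Delta^k\rangle\le\psi(t)-\tilde\psi(t)+\sigma, \tag{13}$$

where $\tilde\psi$ and $y$ are those left by Step 1.

We claim that once a reset produces a tolerance $\rho>8\sqrt\kappa\,\sigma$, there is no further reset. Put $\eta=\kappa/\rho$. In the sums below, the index runs over the updates (8) made since that reset.

Consider the update in iteration $k$. The function $\ell(\cdot,t)-e(\cdot)$, taken before the update, is maximized at $y$. After adding $\eta\sum_{j<k}\langle\cdot-y,\Delta^j\rangle^2$ it is still concave and has the same directional derivatives at $y$. It is therefore still maximized at $y$. Let $y^+$ solve the updated local problem at $t^+$, and put $\zeta=y^+-y\in Y-Y$. Then

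$$\delta^k=\ell(y^+,t)-e(y^+)-\tilde\psi(t)+\langle\zeta,\Delta^k\rangle-\eta\langle\zeta,\Delta^k\rangle^2\le\langle\zeta,\Delta^k\rangle-\eta\sum_{j\le k}\langle\zeta,\Delta^j\rangle^2. \tag{14}$$

Let $q'\le q$ be the dimension of the span of $Y-Y$. If $q'=0$, every $\delta^k$ vanishes. Otherwise John's theorem provides Euclidean coordinates on this span in which the symmetric body $\operatorname{conv}(Y-Y)$ lies between the balls of radii $1/\sqrt{q'}$ and $1$. Regard the $\Delta^j$ as linear functionals on the span. In these coordinates $|\zeta|\le1$ and $\sum|\Delta^j|^2\le q'\sigma^2$. Put

$$\beta=\frac{\rho}{8T},\qquad H_k=\beta I+\eta\sum_{j\le k}\Delta^j(\Delta^j)^{\mathsf T}.$$

By (14) and the determinant formula for a rank-one change,

$$\delta^k\le\beta+\langle\zeta,\Delta^k\rangle-\zeta^{\mathsf T}H_k\zeta\le\beta+\tfrac14(\Delta^k)^{\mathsf T}H_k^{-1}\Delta^k\le\beta+\frac1{4\eta}\ln\frac{\det H_k}{\det H_{k-1}}.$$

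We have $\eta\sigma^2\le\rho/8$. Summing, and bounding the determinant by means of the trace, we obtain

$$\sum_k\delta^k\le\frac\rho8+\frac q{4\eta}\ln\Big(1+\frac{\eta\sigma^2}\beta\Big)\le\frac\rho8+\frac{q\ln(1+T)}{4\eta}=\frac\rho4.$$

Hence $e\le\rho/2+\rho/4+\eta\sigma^2\le7\rho/8$ on $Y$. Inserting a subgradient of $\psi$ in (4) gives $\psi(t)-\tilde\psi(t)\le7\rho/8$ in every Step 1. By (13), $d\le7\rho/8+\sigma<\rho$ in every Step 2. This proves the claim.

Every reset therefore starts from a tolerance $\rho\le8\sqrt\kappa\,\sigma$. By the reset rules and (13), it produces one of at most $2(\rho+\sigma)\le18\sqrt\kappa\,\sigma$. $\square$

Next we pass from single terms to $f$. Let $y_i^*$ be a subgradient of $\psi_i$ at its argument in the exact evaluation (2) of $f(x_T)$. Define

$$\Lambda_i(x)=\ell_i\Big(y_i^*,\;A_ix+\sum_{j<i}\Lambda_j(x)a_{ij}\Big),\qquad B_i=f_i-\Lambda_i,\qquad c_{ij}=\langle y_i^*,a_{ij}\rangle\ge0.$$

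The functions $\Lambda_i$ are affine and $B_i(x_T)=0$. Since $\psi_i\ge\ell_i(y_i^*,\cdot)$,

$$B_i\ge\sum_{j<i}c_{ij}B_j\ge0. \tag{15}$$

Define also

$$r_m=1,\qquad r_j=\sum_{i>j}r_ic_{ij}\quad(j<m),\qquad E_i=\rho_i+\sum_{j<i}c_{ij}E_j,\qquad E=E_m.$$

By (12), $\phi_i^l\ge\ell_i(y_i^*,t_i^l)-\rho_i$. Induction on $i$ gives

$$\phi_i^l\ge\Lambda_i(u_l)-E_i\qquad\text{for all } i,l. \tag{16}$$

In particular $f(x_T)-\hat f_T\le E$.

**Lemma 3.3.** *We have $E=\sum_ir_i\rho_i$. If numbers $b_i$ satisfy $b_i\ge\sum_{j<i}c_{ij}b_j$ for all $i$, then $\sum_ir_ib_i\le Db_m$.*

**Proof.** Put $b_i'=b_i-\sum_jc_{ij}b_j\ge0$. Give each chain the product of its coefficients $c_{ij}$ as weight. Then $r_i$ is the total weight of the chains from $m$ to $i$. Also $b_i$ is the sum, over chains starting at $i$, of the weight times the value of $b'$ at the last index. Taking $b=E$ gives the first assertion. In general, $r_ib_i$ is the contribution to $b_m$ of the chains containing $i$, and each chain contains at most $D$ indices. $\square$

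Let $J_i^k$ be the linear part of the affine map $x\mapsto A_ix+\sum_j\lambda_j^k(x)a_{ij}$, so that $\Delta_i^k=J_i^kh_k$. The function

$$N_i(h)=\max\{\langle y-y',J_i^kh\rangle:\ y,y'\in Y_i,\ 1\le k\le T\}$$

is a seminorm, and $\sigma_i^2\le\sum_kN_i(h_k)^2$. It combines multipliers and derivatives from different iterations. The following lemma shows that it is nevertheless controlled by the values of $f$.

**Lemma 3.4.** *For all $h$, $\ \sum_ir_iN_i(h)\le D(60V+8E)\|h\|$.*

**Proof.** Write $u_{l+1}-u_l=\mu_lv_l$ with $\|v_l\|=1/2$ and $\mu_l\ge0$. By the assumption on the length, $\sum\mu_l\le1/2$. Put

$$W_i=\sum_l\mu_l\big[B_i(u_l-v_l)+B_i(u_{l+1}+v_l)+B_i(v_l)\big].$$

All the points that occur here lie in the unit ball.

Fix $i$ and $y\in Y_i$, and let $G_l=\Lambda_i(u_l)-\ell_i(y,t_i^l)$. For each $l$ there is a convex function $\chi\le B_i$ with

$$\chi(u_l)=-G_l,\qquad \chi(u_{l+1})=-G_{l+1}.$$

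On the segment from $z_k$ to $x_k$ take

$$\chi(x)=\ell_i\Big(y,\;A_ix+\sum_j\lambda_j^k(x)a_{ij}\Big)-\Lambda_i(x). \tag{17}$$

On the segment from $x_{k-1}$ to $z_k$, replace $\lambda_j^k$ in (17) by the function $\tilde f_j$ left by Step 1 of iteration $k$. In both cases the stated properties follow from (6) and Lemma 2.1.

Since $(1+\mu_l)u_l=u_{l+1}+\mu_l(u_l-v_l)$, convexity of $\chi$ gives

$$G_{l+1}\le(1+\mu_l)G_l+\mu_lB_i(u_l-v_l).$$

In the same way,

$$G_l\le(1+\mu_l)G_{l+1}+\mu_lB_i(u_{l+1}+v_l).$$

By (16) and the definition of $Y_i$, we have $G_l\le E_i$ for at least one $l$. Proceeding from this index in both directions, and using $\prod(1+\mu_l)\le2$, we find

$$G_l\le\Gamma:=2(E_i+W_i)\qquad\text{for all } l.$$

Now let $\pi=(J_i^k)^{\mathsf T}y-\nabla\Lambda_i$ be the gradient of the affine function (17). Since $\chi\le B_i$ and $\chi(z_k)\ge-\Gamma$,

$$\langle\pi,u\rangle\le B_i(u)+\Gamma+\langle\pi,z_k\rangle\qquad\text{for all } u. \tag{18}$$

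Apply (18) to the vectors $v_l$ in the sum $z_k=\sum_{l<2k-1}\mu_lv_l$. If $\langle\pi,z_k\rangle\ge0$, this gives

$$\langle\pi,z_k\rangle\le W_i+\tfrac12\big(\Gamma+\langle\pi,z_k\rangle\big).$$

Thus $\langle\pi,z_k\rangle\le2W_i+\Gamma$ in all cases, and (18) becomes $\langle\pi,u\rangle\le B_i(u)+4E_i+6W_i$. Adding this inequality for $(y,u)$ and for $(y',-u)$, we get

$$N_i(u)\le B_i(u)+B_i(-u)+8E_i+12W_i. \tag{19}$$

Finally, $\nabla\Lambda_m$ is a subgradient of $f$ at $x_T$, and $\|x_T\|\le1/4$. Its dual norm is therefore at most $4V/3$. So on the unit ball

$$B_m\le V+\tfrac54\cdot\tfrac43V\le3V.$$

By (15) and Lemma 3.3, $\sum r_iB_i\le3DV$ on that ball. Consequently $\sum r_iW_i\le\frac92DV$. Lemma 3.3 also gives $\sum r_iE_i\le DE$. Multiplying (19) by $r_i$ and summing proves the assertion for $\|h\|=1$, and hence for all $h$. $\square$

**Lemma 3.5.** *Let $N_i$ be seminorms and $r_i\ge0$, with $\sum_ir_iN_i(h)\le L\|h\|$ for all $h$. Then for any $h_1,\dots,h_T$,*

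$$\sum_ir_i\Big(\sum_kN_i(h_k)^2\Big)^{1/2}\le3\tau L\sqrt{1+\ln2T}\,\Big(\sum_k\|h_k\|^2\Big)^{1/2}.$$

**Proof.** Let $\xi_k$ be independent symmetric random variables with $\xi_k^2=\min\{1/U_k,2T\}$, where $U_k$ is uniform on $(0,1)$. Then $\mathbf E\xi_k^2=1+\ln2T$.

Suppose $b_k\ge0$ and $\sum b_k^2=1$. If $b_k^2\ge1/(2T)$, the event $|\xi_k|b_k\ge1$ has probability $b_k^2$. These probabilities add up to at least $1/2$, so one of the events occurs with probability at least $1-\exp(-1/2)>1/3$. By homogeneity,

$$\Big(\sum_kN_i(h_k)^2\Big)^{1/2}\le3\,\mathbf E\max_k|\xi_k|N_i(h_k)\le3\,\mathbf EN_i\Big(\sum_k\xi_kh_k\Big).$$

For the second inequality, condition on the absolute values and apply Jensen's inequality to all signs except that of a maximizing index. Now sum with the weights $r_i$. The result is at most $3L\,\mathbf E\|\sum\xi_kh_k\|$. Apply (10) conditionally on the absolute values, and then Jensen's inequality. $\square$

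**Proof of Proposition 3.1.** The lower bound follows from (9). Since $1+\ln2T\le3\ln(1+T)$, Lemmas 3.2–3.5 give

$$E\le18\sqrt\kappa\sum_ir_i\sigma_i\le54\sqrt{6q}\,\tau D\ln(1+T)\,(60V+8E)\,S\le\tfrac12KS(V+E).$$

As $E$ is finite and $KS\le1$, it follows that $E\le KVS$. Now use (16). $\square$

## 4. Rate of convergence

We return to problem (1) and the norm $\|\cdot\|_p$. For $p<\infty$ let

$$\omega(x)=\frac1p\|x\|_p^p,\qquad \Omega(x,w)=\omega(x)-\omega(w)-\langle\nabla\omega(w),x-w\rangle.$$

Clarkson's inequality states that $\omega(\frac{x+w}2)+\omega(\frac{x-w}2)\le\frac12(\omega(x)+\omega(w))$. Bounding the first summand below by the tangent of $\omega$ at $w$ gives

$$\Omega(x,w)\ge\frac2p\Big\|\frac{x-w}2\Big\|_p^p. \tag{20}$$

A *cycle* of the method starts from a point $x_0\in Q$, with all $e_i,\rho_i,d_i$ set to zero. Let $w_0$ minimize $\omega$ over $Q$, and put

$$\theta=\frac1{16T},\qquad \alpha_k=(1-\theta)^{T-k},\qquad M=KVT^{1/2-1/p}.$$

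For $k=1,\dots,T$ set

$$\begin{aligned}
z_k&=(1-\theta)x_{k-1}+\theta w_{k-1},\\
w_k&=\arg\min_{w\in Q}\{\alpha_k\langle g_k,w\rangle+M\,\Omega(w,w_{k-1})\},\\
x_k&=(1-\theta)x_{k-1}+\theta w_k,
\end{aligned} \tag{21}$$

performing Step 1 at $z_k$ and Step 2 at $x_k$. For $p=\infty$, take any $w_0\in Q$ and let $w_k$ minimize $\langle g_k,w\rangle$ over $Q$. The next cycle starts from $x_T$. Let $f^*$ be the optimal value of (1).

**Proposition 4.1.** *Let $f$ be a convex composition satisfying (3), where $2\le p\le\infty$. Let $K$ be given by (11) and suppose $T\ge K^2$. From any starting point in $Q$, the point $x$ obtained after $\lceil16\ln T\rceil$ cycles lies in $Q$ and satisfies*

$$f(x)-f^*\le\frac{3KV}{T^{1/2+1/p}}.$$

*In particular, accuracy $\varepsilon\le V$ is reached within the number of iterations (5).*

**Proof.** Consider one cycle. All its points lie in $Q$, whose diameter is at most $2$. Each segment of the path thus has length at most $2\theta$, and the total length is at most $1/4$. Also $S\le2\theta\sqrt T\le1/K$. The unit ball about $x_0$ is contained in the ball of (3). Hence Proposition 3.1 applies.

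Let $x^*$ solve (1). Since $\lambda_m^k$ is affine, (9) gives

$$\hat f_k=(1-\theta)\lambda_m^k(x_{k-1})+\theta\lambda_m^k(w_k)\le(1-\theta)\hat f_{k-1}+\theta f^*+\theta\langle g_k,w_k-x^*\rangle.$$

Iterating this inequality and applying Proposition 3.1, we obtain

$$f(x_T)-f^*\le(1-\theta)^T\big(f(x_0)-f^*\big)+\theta\sum_k\alpha_k\langle g_k,w_k-x^*\rangle+KVS. \tag{22}$$

Suppose $p<\infty$. The optimality condition for $w_k$ gives

$$\alpha_k\langle g_k,w_k-x^*\rangle\le M\big[\Omega(x^*,w_{k-1})-\Omega(x^*,w_k)-\Omega(w_k,w_{k-1})\big],$$

and that for $w_0$ gives $\Omega(x^*,w_0)\le1/p$. Put $b=\frac12(\sum_k\|w_k-w_{k-1}\|_p^p)^{1/p}$. Since $h_k=\theta(w_k-w_{k-1})$, Hölder's inequality yields $KVS\le2\theta Mb$. By (20) and Young's inequality, the last two summands of (22) total at most

$$\theta M\Big(\frac1p-\frac2pb^p+2b\Big)\le2\theta M.$$

The same bound holds for $p=\infty$, because then $\langle g_k,w_k-x^*\rangle\le0$ and $KVS\le2\theta M$. Therefore

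$$f(x_T)-f^*\le\exp(-1/16)\big(f(x_0)-f^*\big)+\tfrac18KVT^{-1/2-1/p}.$$

The initial error is at most $V$. After $\lceil16\ln T\rceil$ cycles the error is at most $V/T+\frac{17}8KVT^{-1/2-1/p}$, which proves the estimate. Since $K$ depends on $T$ only through $\ln(1+T)$, the count (5) follows. $\square$

If the function is written as a formula in sums and maxima, with no intermediate result used twice, the dependence on the depth can be removed.

**Corollary 4.2.** *Let $f$ be given by a binary tree whose leaves are affine functions and whose inner nodes are sums and maxima, with positive factors allowed on the edges. Let $s$ be $n$ plus the number of nodes and nonzero coefficients. Suppose (3) holds with $p=2$. Then, whatever the depth of the tree, accuracy $\varepsilon\le V$ can be reached with $O(sV/\varepsilon)$ arithmetic operations and $O(V/\varepsilon)$ Euclidean projections on $Q$, up to factors polynomial in $\ln(2sV/\varepsilon)$.*

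**Proof.** We use tree contraction [1]. A binary tree of size $s$ can be reduced to constant size by $O(s)$ operations arranged in $O(\log s)$ rounds. Each operation removes a leaf and its parent, and composes the functions of one variable attached to the adjacent edges.

In our case these functions have the form $t\mapsto\max\{\alpha t+F,G\}$. Here $\alpha>0$ is a constant, $F$ and $G$ are convex functions already computed, and $G$ may be absent. The form is preserved under composition, because

$$\max\{\alpha\max\{\alpha't+F',G'\}+F,\;G\}=\max\{\alpha\alpha't+(\alpha F'+F),\;\max\{\alpha G'+F,G\}\}.$$

Each operation thus creates a bounded number of sums and maxima. We obtain a convex composition for the same function $f$, of size $O(s)$ and depth $O(\log s)$, with $q=2$. Its local problems are maximizations of a concave quadratic over a segment or a point. Since $V$ depends only on $f$, Proposition 4.1 gives the result. $\square$

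## 5. Some lower bounds

Our method uses the matrices $A_i$ only through products with the stacked matrix $A$ and its transpose, three per iteration. Among deterministic methods of this kind, its Euclidean rate is optimal up to logarithms. The argument is Nemirovski's for linear equations [16] (see also [19]), transferred to convex compositions.

**Proposition 5.1.** *Consider a deterministic method that knows the $\psi_i$ and $a_{ij}$, and obtains at most $k$ pairs of products $Ax$, $A^{\mathsf T}y$. There is a convex composition with $q=1$ and $D=2$, satisfying (3) with $p=2$ and $V=6$, on which its error over the unit ball of $\mathbf R^{2k+2}$ is at least $1/(2k+2)$.*

**Proof.** Let $n=2k+2$. By [8] there is a matrix $U$ with $O(n)$ rows such that $\frac12\|t\|_2\le\|Ut\|_1\le\|t\|_2$ on $\mathbf R^n$. For orthonormal systems $u_1,\dots,u_{k+1}$ and $v_1,\dots,v_{k+1}$, and with $u_{k+2}=0$, put

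$$C=\sum_{j=1}^{k+1}(u_j-u_{j+1})v_j^{\mathsf T},\qquad f(x)=\Big\|U\Big(Cx-\frac{u_1}{\sqrt{k+1}}\Big)\Big\|_1.$$

Then $f$ vanishes at the unit vector $\sum v_j/\sqrt{k+1}$. Since $\|C\|\le2$, we have $0\le f\le6$ on the ball of radius two.

Fix $u_1$ in advance. The queries can be answered from products $Cx_j$ and $C^{\mathsf T}y_j$. After the $j$th query, choose $v_j$ orthogonal to $x_1,\dots,x_j,v_1,\dots,v_{j-1}$, and choose $u_{j+1}$ orthogonal to $y_1,\dots,y_j,u_1,\dots,u_j$. The answers do not depend on later choices. Choose $v_{k+1}$ in the same way, treating the output $x$ as $x_{k+1}$. Then $\langle Cx,\sum u_j\rangle=\langle v_{k+1},x\rangle=0$. Hence $\|Cx-u_1/\sqrt{k+1}\|_2\ge1/(k+1)$. $\square$

The classical route to the rate $L/\varepsilon$ is a uniform $\varepsilon$-approximation whose gradient has Lipschitz constant $O(L^2/\varepsilon)$. We now show that replacing the kinks one by one cannot in general produce such a function.

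Consider the affine plane over a field with $\nu$ elements. It has $\nu^2$ points and $\nu+1$ classes $\mathcal C$ of parallel lines. With two variables $x_P,b_P$ for each point $P$, so that $n=2\nu^2$, define

$$f(x,b)=\sum_{\mathcal C}\ \max_{\ell\in\mathcal C}\ \sum_{P\in\ell}\big(\gamma(x_P)+b_P\big). \tag{23}$$

Each $\gamma(x_P)$ is computed once. Each maximum is computed by any binary tree of operations $\max\{a,a'\}=a'+\gamma(a-a')$.

**Proposition 5.2.** *The function (23) has Euclidean Lipschitz constant at most $L=2\sqrt{\nu(\nu+1)}$. Replace each kink by its own convex function $\tilde\gamma$ with $\tilde\gamma-\gamma$ bounded. If the resulting function $\tilde f$ satisfies $|\tilde f-f|\le\varepsilon$ on $\mathbf R^n$ and has a $\beta$-Lipschitz gradient, then*

$$\beta\ge\frac{\sqrt{n/2}}{64}\cdot\frac{L^2}\varepsilon.$$

**Proof.** Select one line from each class, and let $n_P$ be the number of selected lines through $P$. Nonparallel lines meet exactly once, so $\sum n_P^2=2\nu(\nu+1)$. On each linear piece of $f$, the partial derivatives in $x_P$ and $b_P$ lie in $[0,n_P]$ for some such selection. This gives the bound $L$.

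Fix $P$ and $x$, and let $b_P\to\infty$ with the other coordinates of $b$ equal to zero. In each class, the line through $P$ wins all its comparisons by margins tending to infinity. Each $\tilde\gamma-\gamma$ is convex and bounded on both half-lines, so it has limits at $\pm\infty$. Therefore

$$\tilde f(x,b)-(\nu+1)b_P\ \longrightarrow\ (\nu+1)\tilde\gamma_P(x_P)+\sum_{P'\ne P}\tilde\gamma_{P'}(x_{P'})+\text{const}. \tag{24}$$

The same holds for $f$, with $\gamma$ in place of each $\tilde\gamma$. Hence the oscillations of the $\nu^2$ functions $\tilde\gamma_{P'}-\gamma$ add up to at most $2\varepsilon$.

Choose $P$ for which this oscillation is at most $2\varepsilon/\nu^2$. Second differences of $\tilde f$ with step $t>0$ in $x_P$ are at most $\beta t^2$, and this bound passes to the limit (24). Thus

$$\beta t^2\ge(\nu+1)\big[\tilde\gamma_P(t)+\tilde\gamma_P(-t)-2\tilde\gamma_P(0)\big]\ge(\nu+1)\big(t-4\varepsilon/\nu^2\big).$$

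Taking $t=8\varepsilon/\nu^2$ gives $\beta\ge(\nu+1)\nu^2/(16\varepsilon)=\nu L^2/(64\varepsilon)$. $\square$

Several questions remain open. We do not know whether the dependence on $D$ can be removed when intermediate results are shared, or whether the exponent in (5) is optimal for $p>2$. Our proofs use convexity and monotonicity throughout, and do not cover the nonconvex problems admitted in [4]. The constant in (11) has not been optimized, and we have made no computational experiments.
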